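# Inertial Proximal Gradient Method with Armijo Backtracking in Hilbert Spaces: The Inertia $c/n$ Is Admissible Exactly up to the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how slowly a prescribed inertial sequence $(\theta_n)\subset[0,1]$ may decay in the proximal gradient method when the stepsize is adaptive and the gradient is only continuous. The stepsize is found by backtracking with the standard descent test (Armijo constant $1/2$), starting from the same trial value at every iteration. We prove that the choice $\theta_n=\min\{1,c/n\}$ gives weak convergence for every solvable convex problem of this type in a real Hilbert space if and only if $c\le(1+\sqrt5)/2$. We also show that the usual condition $\sum\theta_n<\infty$ can be replaced by $\sum(\theta_n-1/n)_+<\infty$, where the numerator $1$ cannot be increased. The counterexamples are strongly convex $C^\infty$ functions on $\ell^2$, with gradient Lipschitz continuous on bounded sets, for which the iterates tend to infinity in norm.

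**MSC:** 65K05; 90C25; 90C30

**Keywords:** inertial technique; proximal gradient method; backtracking; weak convergence; sharp threshold

## 1. Introduction and Preliminaries

Many models in imaging and data analysis lead to the problem

$$\min_{x\in H}F(x),\qquad F=f+g, \tag{1.1}$$

where $H$ is a real Hilbert space. Throughout the paper, $f:H\to\mathbb R$ is convex and continuously Fréchet differentiable, $g:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semi-continuous, and $\operatorname{argmin}F\neq\emptyset$. For $\alpha>0$, put $\operatorname{prox}_{\alpha g}=(Id+\alpha\partial g)^{-1}$ and

$$J(z,\alpha)=\operatorname{prox}_{\alpha g}(z-\alpha\nabla f(z)),\qquad D(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle\ge0 .$$

Then

$$\frac{z-J(z,\alpha)}{\alpha}-\nabla f(z)\in\partial g(J(z,\alpha)), \tag{1.2}$$

and the fixed points of $J(\cdot,\alpha)$ are the solutions of (1.1). We recall from [1] that the graph of $\partial g$ is closed, that $\operatorname{prox}_{\alpha g}$ is nonexpansive, and that $\operatorname{prox}_{\alpha g}(y)$ converges strongly to the projection of $y$ onto $\overline{\operatorname{dom}g}$ as $\alpha\downarrow0$.

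Inertial methods [2, 3] take each step from an extrapolated point. The best known example is FISTA, due to Beck and Teboulle [4].

**Algorithm 1.1.** Let $\nabla f$ be $L$-Lipschitz continuous, $x^0=x^1\in H$, $t_1=1$ and $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$. Compute

$$x^{n+1}=J\big(x^n+\theta_n(x^n-x^{n-1}),1/L\big),\qquad\theta_n=\frac{t_n-1}{t_{n+1}}.$$

The convergence of the FISTA iterates was established only recently [5–7]. To avoid the use of $L$, Kankam and Cholamjiak [8] studied the following method.

**Algorithm 1.2.** Let $\alpha_1>0$, $\delta\in(0,1)$ and $x^0=x^1\in H$. Compute $z^n=x^n+\theta_n(x^n-x^{n-1})$, $x^{n+1}=J(z^n,\alpha_n)$ and

$$\alpha_{n+1}=\min\Big\{\alpha_n,\ \frac{\delta\|z^n-x^{n+1}\|}{\|\nabla f(z^n)-\nabla f(x^{n+1})\|}\Big\},$$

where the quotient is $+\infty$ if its denominator vanishes.

Their aim was to combine inertia and an adaptive stepsize without a Lipschitz condition. Their theorem still assumes that $\nabla f$ is Lipschitz continuous. It also assumes $\sum\theta_n<\infty$, because the distance to a solution is estimated by a multiple of $\prod_{j\le n}(1+2\theta_j)$.

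The usual way to remove the Lipschitz assumption is to test a stepsize before accepting it; see Bello Cruz and Nghia [9] and Salzo [10], and [11] for an inertial variant. The standard test, taken from [4], is

$$2\alpha\,D(J(z,\alpha),z)\le\|J(z,\alpha)-z\|^2. \tag{1.3}$$

For $g=0$ it is Armijo's condition with constant $1/2$. One can combine such a search with inertia by computing $\theta_n$ from the stepsizes [12, 13], or by reducing $\theta_n$ during the run to enforce the condition $\sum\theta_n\|x^n-x^{n-1}\|^2<\infty$ of Alvarez and Attouch [2].

For a sequence $(\theta_n)$ fixed in advance, as in [8], the usual arguments stop at summability. Energy estimates of FISTA type need control of the ratios $\alpha_{n+1}/\alpha_n$. The argument of [2] for constant inertia needs a decrease proportional to $\|x^{n+1}-z^n\|^2$ in the squared distance to a solution, and (1.3) does not guarantee one.

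This work shows that summability is not the true boundary. When the search starts from a fixed value and uses (1.3), the boundary lies at $\theta_n=\varphi/n$, where

$$\varphi=\frac{1+\sqrt5}{2}.$$

Two earlier ideas enter the proofs. Böhm and Daniilidis [14] showed that the method without inertia generates self-contracted sequences, and we use an approximate form of this property. Our counterexample prescribes the iterates first and then builds a convex function around them, in the spirit of Bolte and Pauwels [15].

The paper is organized as follows. Section 2 contains the convergence theorem. Section 3 gives the counterexamples and the resulting necessary and sufficient conditions. Section 4 concludes the paper.

## 2. Main Results

**Algorithm 2.1.** Let $\sigma>0$, $\rho\in(0,1)$, $(\theta_n)\subset[0,1]$ and $x^0=x^1\in H$. For $n\ge1$, compute

$$z^n=x^n+\theta_n(x^n-x^{n-1}),\qquad x^{n+1}=J(z^n,\alpha_n), \tag{2.1}$$

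where $\alpha_n$ is the largest $\alpha\in\{\sigma,\sigma\rho,\sigma\rho^2,\dots\}$ that satisfies (1.3) with $z=z^n$.

The search is finite by Lemma 2.3 below. We write $t_+=\max\{t,0\}$.

**Theorem 2.2.** *Let $(x^n)$ be generated by Algorithm 2.1. Assume that, for some $c\in[1,\varphi]$,*

$$\sum_{n=1}^\infty\Big(\theta_n-\frac cn\Big)_+<\infty\qquad\text{and}\qquad\sup_n\,n^{c(c-1)}\theta_n<\infty. \tag{2.2}$$

*Then:*

(1) *$(x^n)$ is bounded and $\sum_n\theta_n\|x^n-x^{n-1}\|^2<\infty$;*

(2) *$(x^n)$ converges weakly to a point of $\operatorname{argmin}F$.*

For $c=1$ the second condition in (2.2) is automatic, so every summable sequence is covered. Since $\varphi(\varphi-1)=1$, the case $c=\varphi$ covers every sequence with $\theta_n\le\varphi/n$.

We assume (2.2) for the rest of this section. Fix $x_*\in\operatorname{argmin}F$ and put

$$v^n=x^n-x^{n-1},\quad d^n=x^{n+1}-z^n,\quad\Delta_n=F(x^n)-F(x_*),\quad\varepsilon_n=(\theta_n-c/n)_+ .$$

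By (2.2), the series $\sum\theta_n^2$ and $\sum\theta_n/\sqrt n$ converge, and $\sup_i\sum_{n=i}^{2i}\theta_n<\infty$. The letter $C$ denotes constants that may depend on the problem, the parameters and the starting point, but not on the indices or on the point $w$ below.

From (1.2) and the definition of $D$, every $w\in\operatorname{dom}g$ satisfies

$$F(w)-F(x^{n+1})\ge D(w,z^n)-D(x^{n+1},z^n)+\frac1{\alpha_n}\langle z^n-x^{n+1},w-x^{n+1}\rangle .$$

Equivalently,

$$\begin{aligned}\|z^n-w\|^2-\|x^{n+1}-w\|^2\ge{}&2\alpha_n\big(F(x^{n+1})-F(w)\big)+2\alpha_nD(w,z^n)\\&+\big[\|d^n\|^2-2\alpha_nD(x^{n+1},z^n)\big].\end{aligned} \tag{2.3}$$

The last two terms are nonnegative, by convexity and (1.3). With $h_n=\|x^n-w\|^2$, we also have

$$\|z^n-w\|^2=h_n+\theta_n(h_n-h_{n-1})+\theta_n(1+\theta_n)\|v^n\|^2. \tag{2.4}$$

**Lemma 2.3.** *Let $y^k\to y$ and $0<a_k\to0$. If (1.3) fails at $(z,\alpha)=(y^k,a_k)$ for every $k$, then $y\in\operatorname{argmin}F$. In particular, the search in Algorithm 2.1 is finite.*

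*Proof.* By the facts recalled in Section 1, the points $w^k=J(y^k,a_k)$ converge strongly. Convexity gives $D(w^k,y^k)\le\|\nabla f(w^k)-\nabla f(y^k)\|\|w^k-y^k\|$, so the failure of (1.3) yields

$$\|w^k-y^k\|/a_k\le2\|\nabla f(w^k)-\nabla f(y^k)\|.$$

The right side is bounded. Hence $w^k\to y$, and then the right side tends to $0$. Passing to the limit in (1.2), we obtain $-\nabla f(y)\in\partial g(y)$.

If the search at a point $z$ never stopped, then $z$ would therefore be a minimizer. But then $J(z,\sigma)=z$ and (1.3) holds at the first trial. ∎

A single step inside a ball of radius $r$ can have squared length $4r^2$. The next lemma shows that, over a long stretch with small total inertia, the average is at most about $2r^2$.

**Lemma 2.4.** *Let $a\ge3$, $N\ge1$, $b=a+N$ and $\Theta=\sum_{n=a}^{b-1}\theta_{n-1}$. If $\|x^j-w\|\le r$ for $a-2\le j\le b-1$, then*

$$\sum_{n=a}^{b-1}\|v^n\|^2\le r^2\,(2N+2+\ln N+24N\Theta).$$

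*Proof.* Let $a-1\le l<n\le b-1$, and choose $m\in\{l,\dots,n\}$ with the smallest value $F(x^m)$. For $l\le j<n$, inequality (2.3) at the point $x^m$ gives

$$\|x^{j+1}-x^m\|\le\|z^j-x^m\|\le\|x^j-x^m\|+2r\theta_j .$$

Hence $\|x^n-x^m\|\le2r\Theta$ and $\|x^{n-1}-x^m\|\le\|x^l-x^m\|+2r\Theta$. It follows that $\|v^n\|\le\|x^n-x^l\|+6r\Theta$. Both norms are at most $2r$, so

$$\|v^n\|^2\le\|x^n-x^l\|^2+24r^2\Theta. \tag{2.5}$$

Put $y_k=x^{a-2+k}-w$ and $S_k=y_1+\dots+y_k$. For $1\le k\le N$, we average (2.5) over $l$ with $n=a-1+k$ and get

$$\|v^{a-1+k}\|^2-24r^2\Theta\le2r^2-\frac2k\langle y_{k+1},S_k\rangle\le2r^2+\frac{r^2}k+\frac{\|S_k\|^2}k-\frac{\|S_{k+1}\|^2}{k+1}.$$

Summing over $k$ proves the lemma. ∎

For $\theta_n=c/n$, the product $\prod_{j\le n}(1+2\theta_j)$ used in [8] has order $n^{2c}$. Lemma 2.4 allows us to halve this exponent.

**Lemma 2.5.** *There is an index $i_0$ with the following property. If $i\ge i_0$ and $F(w)\le F(x^n)+1$ for all $n>i$, then*

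$$\|x^n-w\|\le C\Big(\frac ni\Big)^c\big(\|x^i-w\|+\theta_i\|v^i\|+\sqrt i\,\big)\qquad(n\ge i).$$

*Proof.* Put $M_n=\max_{i\le j\le n}h_j$. By (2.3), $h_{n+1}\le\|z^n-w\|^2+2\sigma$ for $n\ge i$. In particular,

$$\sqrt{M_{i+2}}\le C(\|x^i-w\|+\theta_i\|v^i\|+1). \tag{2.6}$$

For $n\ge i+1$ we have $\|v^n\|^2\le4M_n$, so (2.4) gives $h_{n+1}-h_n\le9\theta_nM_n+2\sigma$. Inserting this bound into (2.4) at the next index, we obtain

$$\|z^n-w\|^2\le h_n+\frac cn\|v^n\|^2+\gamma_nM_n+2\sigma\qquad(n\ge i+2), \tag{2.7}$$

where $\gamma_n=4\varepsilon_n+4\theta_n^2+9\theta_{n-1}\theta_n$ is summable. Thus

$$M_{n+1}\le M_n+\frac cn\|v^n\|^2+\gamma_nM_n+4\sigma .$$

Split the integers $n\ge i+2$ into consecutive intervals $[a,b)$ of length $N=\lceil\sqrt a\,\rceil$. Note that $b\le2a$. Summing over one interval and applying Lemma 2.4 with $r^2=M_b$, we get

$$M_b\le M_a+\Big(\frac{2cN}a+\mu\Big)M_b+4\sigma N,\qquad\mu=\frac ca(2+\ln N+24N\Theta)+\sum_{n=a}^{b-1}\gamma_n .$$

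Here $\mu+(N/a)^2\le C\,\Gamma_a$, where

$$\Gamma_a=\sum_{n=a}^{b-1}\big(n^{-5/4}+\theta_{n-1}n^{-1/2}+\gamma_n\big).$$

The numbers $\Gamma_a$ are disjoint parts of one convergent series. Choose $i_0$ so large that $t=2cN/a+\mu\le1/2$ whenever $a\ge i_0$. Since $N/a\le\ln(b/a)+(N/a)^2$, we have

$$-\ln(1-t)\le t+t^2\le2c\ln(b/a)+C\,\Gamma_a .$$

Consequently,

$$\frac{M_b}{b^{2c}}\le e^{C\Gamma_a}\,\frac{M_a+4\sigma N}{a^{2c}}.$$

The sum of $N/a^{2c}$ over all intervals is at most $Ci^{1-2c}$. By iteration and the monotonicity of $M_n$, we conclude that $M_n\le C(n/i)^{2c}(M_{i+2}+i)$. The result follows from (2.6). ∎

We now put

$$R_n=1+\max_{j\le n}\|x^j-x_*\|,\qquad\Lambda_n=\|z^n-x_*\|^2-\|x^{n+1}-x_*\|^2 .$$

By (2.3), $\Lambda_n\ge2\alpha_n\Delta_{n+1}\ge0$. It follows that $R_{n+1}\le3R_n$, $\|v^n\|\le2R_n$ and $\|d^n\|\le6R_n$. The next lemma recovers a small part of the missing decrease, provided that the step is not too long.

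**Lemma 2.6.** *There are $\kappa>0$ and a summable sequence $\beta_n\ge0$ such that*

$$\Lambda_n\ge\frac5n\|d^n\|^2-\beta_nR_n^2\qquad\text{whenever } n\ge10\text{ and }\|d^n\|\le\kappa n .$$

*Proof.* By continuity, there is $\lambda>0$ such that $D(y,x_*)\le1$ for $\|y-x_*\|\le\lambda$. Put $\kappa=\lambda/20$, and let $B$ be the set of all $n\ge10$ with $\|d^n\|\le\kappa n$ and $\Lambda_n<5\|d^n\|^2/n$. Define $\beta_n=5\|d^n\|^2/(nR_n^2)$ for $n\in B$, and $\beta_n=0$ otherwise. We only have to prove that $(\beta_n)$ is summable.

Let $n\in B$ and $G=\nabla f(z^n)-\nabla f(x_*)$. Since $-\nabla f(x_*)\in\partial g(x_*)$, we have $D(x^{n+1},x_*)\le\Delta_{n+1}$. Hence

$$D(x^{n+1},z^n)=D(x^{n+1},x_*)-D(z^n,x_*)-\langle G,d^n\rangle\le\Delta_{n+1}+\|G\|\|d^n\| .$$

By (2.3), $\Lambda_n\ge\|d^n\|^2-2\alpha_n\|G\|\|d^n\|$. As $\Lambda_n<\|d^n\|^2/2$, this gives $\alpha_n\|G\|>\|d^n\|/4$. Moreover,

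$$0\le D(y,z^n)=D(y,x_*)+D(x_*,z^n)-\langle G,y-x_*\rangle .$$

Taking $y=x_*+\lambda G/\|G\|$, we get $D(x_*,z^n)\ge\lambda\|G\|-1$. A second use of (2.3) yields

$$\frac\lambda2\|d^n\|-2\alpha_n\le\Lambda_n<5\kappa\|d^n\|=\frac\lambda4\|d^n\| .$$

Thus $\|d^n\|<8\alpha_n/\lambda$. Together with $2\alpha_n\Delta_{n+1}<5\|d^n\|^2/n$ and $\alpha_n\le\sigma$, this shows that

$$\|d^n\|\le C\quad\text{and}\quad\Delta_{n+1}\le C/n\qquad(n\in B). \tag{2.8}$$

Let $i<j$ be consecutive elements of $B$. We claim that

$$\|d^j\|^2\le C\Big(\theta_{i+1}^2R_j^2+\frac{j-i}i\Big). \tag{2.9}$$

For $j\ge2i$ this follows from (2.8). For $j<2i$, take $w=x^{i+1}$ and put

$$m_n=\max\Big\{\|z^{i+1}-w\|,\ \max_{i<l\le n}\|x^l-w\|\Big\}\qquad(n>i).$$

Then $m_{i+1}\le2\theta_{i+1}R_j$ and $\|z^n-w\|\le(1+2\theta_n)m_n$. By (2.3) and (2.8),

$$m_{n+1}^2\le(1+2\theta_n)^2m_n^2+C/i .$$

Since $\sum_{n=i}^{2i}\theta_n\le C$ and $\|d^j\|\le4m_{j+1}$, we obtain (2.9).

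Finally, (2.9) and $R_j\ge1$ give $\beta_j\le C(\theta_{i+1}^2+1/i-1/j)$. These bounds have a finite sum over the consecutive pairs in $B$. ∎

*Proof of Theorem 2.2.* Call an index $i\ge i_0$ *low* if $F(x^i)\le F(x^n)+1$ for all $n>i$. There are infinitely many low indices, because $F$ is bounded below. Call an index $j$ *long* if $\|d^j\|>\kappa j$.

**Step 1: $R_n=o(n^c)$.** Lemma 2.5 with $w=x_*$ gives $R_n=O(n^c)$. For a low index $i$, the same lemma with $w=x^i$ gives

$$\|x^n-x^i\|\le C(n/i)^c\big(\theta_iR_i+\sqrt i\,\big)\qquad(n\ge i). \tag{2.10}$$

Hence $\limsup_nR_n/n^c\le C(\theta_i+i^{1/2-c})$. The right side tends to $0$ as $i\to\infty$.

**Step 2: growth requires a long step.** Take $w=x_*$. The computation leading to (2.7) now has no terms in $\sigma$. Using $v^n=d^{n-1}+\theta_{n-1}v^{n-1}$ and $c\le2$, we get for $n\ge2$

$$h_{n+1}+\Lambda_n\le h_n+\frac4n\|d^{n-1}\|^2+(\gamma_n+16\theta_{n-1}^2)R_n^2. \tag{2.11}$$

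Let $i\ge10$ be so large that $\sum_{j>i}(\gamma_j+16\theta_{j-1}^2+\beta_j)\le1/4$, and suppose that $(i,n]$ contains no long index. Summing (2.11) and applying Lemma 2.6, we obtain

$$h_{n+1}+\sum_{j=i+1}^n\frac{\|d^j\|^2}j\le CR_i^2+\frac14R_n^2 .$$

In particular, $R_{n+1}\le\max\{R_n,\ CR_i+R_n/2\}$. By induction, starting from $R_{i+1}\le3R_i$,

$$R_{n+1}^2+\sum_{j=i+1}^n\frac{\|d^j\|^2}j\le CR_i^2\qquad\text{if $(i,n]$ contains no long index.} \tag{2.12}$$

**Step 3: there are only finitely many long indices.** Suppose the contrary. Let $i$ be a large low index, and let $j$ be the first long index after $i$. By (2.12),

$$\kappa j<\|d^j\|\le6R_j\le CR_i .$$

On the other hand, (2.10) applied to $x^{j-1}$, $x^j$ and $x^{j+1}$ gives

$$\kappa j<\|d^j\|\le C(j/i)^c\big(\theta_iR_i+\sqrt i\,\big).$$

We divide the second inequality by $j$ and use the first to bound $j^{c-1}$. This gives

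$$1\le C\Big(\theta_i\,(R_i/i)^c+R_i^{\,c-1}\,i^{1/2-c}\Big). \tag{2.13}$$

By Step 1 and (2.2),

$$\theta_i(R_i/i)^c=i^{c(c-1)}\theta_i\,(R_i/i^c)^c\to0 .$$

The second term in (2.13) is $O(i^{(c-1)^2-1/2})$, which tends to $0$ because $(\varphi-1)^2<1/2$. This is a contradiction.

By (2.12), the sequence $(x^n)$ is now bounded and $\sum\|d^n\|^2/n<\infty$. Since $\theta_n\le c/n+\varepsilon_n$ and $v^n=d^{n-1}+\theta_{n-1}v^{n-1}$, assertion (1) follows. Summing (2.11), we also get $\sum\alpha_n\Delta_{n+1}<\infty$.

**Step 4: weak convergence.** As in [2], put $u_n=(h_n-h_{n-1})_+$ for a given $w\in\operatorname{dom}g$. For large $n$ we have $\theta_n\le1/2$, so (2.3) and (2.4) give

$$u_{n+1}\le\tfrac12u_n+2\theta_n\|v^n\|^2+2\alpha_n\big(F(w)-F(x^{n+1})\big)_+ .$$

If $w\in\operatorname{argmin}F$, then $\sum u_n<\infty$, and hence $\|x^n-w\|$ converges. If $w=x^i$ with $i$ large, then $u_i=0$, and summation gives

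$$\|x^n-x^i\|^2\le4\sum_{j\ge i}\theta_j\|v^j\|^2+4\sum_{j=i}^{n-1}\alpha_j(\Delta_i-\Delta_{j+1})_+\qquad(n\ge i). \tag{2.14}$$

Suppose first that $\liminf\Delta_n=0$. Fix $\epsilon>0$, and for large $n$ let $i(n)$ be the last index $i\le n$ with $\Delta_i\le\epsilon$. Then $i(n)\to\infty$, and the last sum in (2.14) vanishes for $i=i(n)$. Thus $\|x^n-x^{i(n)}\|\to0$. Every weak accumulation point of $(x^n)$ therefore lies in the weakly closed set $\{F\le F(x_*)+\epsilon\}$. Since $\epsilon$ is arbitrary, every such point is a minimizer. The distance to each minimizer converges, so Opial's lemma [16] gives (2).

Suppose now that $\liminf\Delta_n>0$. Then $\sum\alpha_n<\infty$, and (2.14) at low indices shows that $(x^n)$ is a Cauchy sequence. Its limit $\bar x$ is also the limit of $(z^n)$. For large $n$ we have $\alpha_n<\sigma$, so (1.3) fails at $(z^n,\alpha_n/\rho)$. By Lemma 2.3, $\bar x\in\operatorname{argmin}F$. ∎

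## 3. Counterexamples and Sharpness

In this section we show that the quantity $\theta_i(R_i/i)^c$ in (2.13) is a real obstruction to convergence. Let $(e_n)$ be the standard basis of $\ell^2$, and put

$$\Pi_n=\prod_{j=1}^n(1+2\theta_j)^{1/2}.$$

**Theorem 3.1.** *Let $\sigma>0$, $\rho\in(0,1)$ and $(\theta_n)\subset[0,1]$. Assume that, for some $c>1$,*

$$\theta_n\ge\frac cn\ \text{ for all large }n\qquad\text{and}\qquad\limsup_{n\to\infty}\ \theta_n\Big(\frac{\Pi_n}n\Big)^c=\infty. \tag{3.1}$$

*Then there are a starting point and a strongly convex $C^\infty$ function $f:\ell^2\to\mathbb R$, with $\nabla f$ Lipschitz continuous on bounded sets, such that Algorithm 2.1 with $g=0$ satisfies $\|x^n\|\to\infty$ and $f(x^n)\to\infty$.*

We first reduce the theorem to a geometric problem. Given any sequence $(x^n)$ in $\ell^2$ with $x^0=x^1$, define $z^n$ as in (2.1). Put $v^n=x^n-x^{n-1}$, $p^n=z^n-x^{n+1}$ and

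$$Q_n(y)=\|y-z^n\|^2-\|y-x^{n+1}\|^2=-\|p^n\|^2-2\langle p^n,y-z^n\rangle .$$

**Lemma 3.2.** *Let $1=n_0<n_1<\cdots$ be integers. Suppose that, whenever $n_k\le n<n_{k+1}$, we have $p^n\ne0$ and:*

(a) *$Q_n(z^j)>0$ and $Q_n(x^{j+1})>0$ if $1\le j<n_k$ or $n<j<n_{k+1}$;*

(b) *if $k\ge1$, then $Q_n(y)>0$ for $\|y\|\le k$.*

*Then Algorithm 2.1 with $g=0$ generates $(x^n)$ for some strongly convex $C^\infty$ function $f$ whose gradient is Lipschitz continuous on bounded sets.*

*Proof.* We construct $f=\frac12\|\cdot\|^2+\sum_nf_n$, choosing the terms in the order

$$n_1-1,\dots,n_0,\quad n_2-1,\dots,n_1,\quad n_3-1,\dots,n_2,\quad\dots$$

The indices that precede $n$ in this order are exactly the indices $j$ in (a). Let $\tilde f$ be the sum of $\frac12\|\cdot\|^2$ and the terms chosen before $f_n$. Let $K_n$ consist of $x^{n+1}$, the finitely many points in (a) and, if $k\ge1$, the ball in (b). Then $K_n$ is bounded and $\inf_{K_n}Q_n>0$. Writing $p=p^n$, we can choose $\frac12<\nu<\nu'$ with $\nu<1/(2\rho)$ and

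$$\sup_{y\in K_n}\langle p,y-z^n\rangle<-\nu'\|p\|^2 .$$

Mollify $t\mapsto(t+\nu\|p\|^2)_+$ with a nonnegative even kernel of small support. This gives a convex $C^\infty$ function $\chi\ge0$ with bounded second derivative such that $\chi(t)=0$ for $t\le-\nu'\|p\|^2$, $\chi(0)=\nu\|p\|^2$ and $\chi'(0)=1$. Put

$$f_n(y)=\frac1{\alpha_n}\,\chi\big(\langle p-\alpha_n\nabla\tilde f(z^n),\,y-z^n\rangle\big),\qquad\alpha_n=\sigma\rho^m .$$

For a sufficiently large integer $m$, both $f_n$ and $\nabla f_n$ vanish on $K_n$, and $\hat f=\tilde f+f_n$ satisfies

$$\nabla\hat f(z^n)=\frac p{\alpha_n},\qquad\hat f(z^n)-\hat f(x^{n+1})>\frac{\|p\|^2}{2\alpha_n},\qquad\hat f(z^n)<\frac{\|p\|^2}{2\rho\alpha_n}. \tag{3.2}$$

Indeed, $\alpha_n\hat f(z^n)\to\nu\|p\|^2$ and $\alpha_n\hat f(x^{n+1})\to0$ as $m\to\infty$. Fix such an $m$.

On each ball only finitely many $f_n$ are nonzero. Hence $f$ is nonnegative and strongly convex, and it has the stated smoothness. All terms chosen after $f_n$ vanish with their gradients at $z^n$ and $x^{n+1}$. So (3.2) holds with $f$ in place of $\hat f$.

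For $g=0$, the test (1.3) reads

$$f(z-\alpha\nabla f(z))\le f(z)-\frac\alpha2\|\nabla f(z)\|^2 .$$

By (3.2), it holds at $(z^n,\alpha_n)$. It fails at $(z^n,\alpha)$ for every $\alpha\ge\alpha_n/\rho$, because the right side is then negative. The search therefore selects $\alpha_n$, and the next iterate is $z^n-p^n=x^{n+1}$. ∎

*Proof of Theorem 3.1.* We construct a sequence as in Lemma 3.2. We will use the identity

$$x^n=\frac{z^n+\theta_nx^{n-1}}{1+\theta_n}, \tag{3.3}$$

which shows that $x^n$ is a convex combination of $z^1,\dots,z^n$. For large $n$, put $N_n=n\theta_n^{-1/c}$. By (3.1), $n\le N_n\le n^2$ and $\limsup\Pi_n/N_n=\infty$.

Call an index $i$ a *corner* if $v^i\ne0$ and

$$\langle v^i,x^i-y\rangle\ge\tfrac13\|v^i\|^2\qquad\text{for }y\in\{0,z^1,\dots,z^{i-1}\}.$$

For $k\ge1$, the index $n_k$ will be a corner such that $x^1,\dots,x^{n_k}\in\operatorname{span}\{e_1,\dots,e_{n_k}\}$ and

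$$\|v^{n_k}\|\ge C_0\,k\,N_{n_k}. \tag{3.4}$$

The constant $C_0>6$ depends only on $c$ and is fixed in Step 3.

**Step 1: the first block.** Put $x^n=3^ne_1$ for $1\le n\le n_1$. Then $z^n$ lies between $x^n$ and $\frac53x^n$. Hence $p^n\ne0$ and (a) holds for $n<n_1$, and $n_1$ is a corner. We take $n_1$ so large that (3.4) holds and $\theta_n\ge c/n$ for $n\ge n_1$.

**Step 2: the next block.** Suppose that the sequence is defined up to $i=n_k$. Put $R=\|v^i\|$, $u=v^i/R$, $N=N_i$ and

$$\eta_n=\frac\epsilon N\Big(1+\frac nN\Big)^{-c},\qquad\epsilon=\frac{\min\{1,c-1\}}{100}.$$

Then $\sum_{n>i}\eta_n\le1/100$, and $\eta_n\le\theta_n/100$ for $n>i$. Start from $X^i=0$, $r_i=0$, $r_{i+1}=\theta_iR/2$ and $t_i=t_{i+1}=0$. For $n>i$, define

$$s_n=\sqrt{(1+\theta_n)^2r_n^2-\theta_n^2r_{n-1}^2},\qquad X^n=\frac{s_ne_n+\theta_nX^{n-1}}{1+\theta_n},\qquad r_{n+1}=\sqrt{1-\eta_n}\;s_n,$$

$$t_{n+1}=t_n+\theta_n(t_n-t_{n-1})+\pi_n,\qquad\pi_n=\begin{cases}\eta_nr_n&\text{if }r_n\le R,\\0&\text{otherwise,}\end{cases}$$

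and set

$$x^n=x^i-t_nu+X^n .$$

For now we use these formulas for all $n>i$. The block will be cut off in Step 4.

If $r_n\ge r_{n-1}$, then $(1+2\theta_n)r_n^2\le s_n^2\le4r_n^2$. By induction, the recursion is well defined and

$$\sqrt{1+\theta_n}\;r_n\le r_{n+1}\le2r_n\qquad(n>i).$$

The vector $X^n$ has nonnegative coordinates and norm $r_n$, and

$$z^n=x^i-(t_{n+1}-\pi_n)u+s_ne_n\qquad(n>i).$$

Next, we multiply the inequalities $r_{j+1}^2\ge(1-\eta_j)(1+2\theta_j)r_j^2$. Using $\theta_j\ge c/j$ and $\theta_i(n/i)^c=(n/N)^c$, we obtain

$$r_n\ge\frac{\theta_iR}3\,\frac{\Pi_{n-1}}{\Pi_i}\ge\kappa_0R\Big(\frac nN\Big)^c\qquad(n>i), \tag{3.5}$$

where $\kappa_0\in(0,1]$ depends only on $c$.

Finally, the numbers $\omega_n=(t_n-t_{n-1})/r_n\ge0$ satisfy $\omega_{i+1}=0$ and

$$\omega_{n+1}\le\frac{\theta_n}{\sqrt{1+\theta_n}}\,\omega_n+\eta_n\le\frac34\omega_n+\eta_n .$$

Therefore

$$\sum_{n>i}\omega_n\le\frac1{25}\qquad\text{and}\qquad0\le t_n\le\frac{r_n}{25}. \tag{3.6}$$

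**Step 3: conditions (a) and (b).** For $y\in\ell^2$, put $\delta(y)=\langle u,x^i-y\rangle$, and let $Y$ be the projection of $y$ onto the coordinates larger than $i$. Direct computation gives

$$Q_i(y)=2\theta_iR\,\delta(y)+\tfrac34\theta_i^2R^2+2\langle Y,X^{i+1}\rangle$$

and, for $n>i$,

$$Q_n(y)=\pi_n\big(2\delta(y)-2t_{n+1}+\pi_n\big)+\eta_ns_n^2+2\langle Y,X^{n+1}-s_ne_n\rangle .$$

By (3.6), $2\pi_nt_{n+1}\le\frac12\eta_nr_n^2$. So, if $Y$ has nonnegative coordinates and $\langle Y,e_n\rangle=0$, then

$$Q_n(y)\ge\begin{cases}2\theta_iR\,\delta(y)+\frac34\theta_i^2R^2&\text{if }n=i,\\[2pt]2\pi_n\delta(y)+\frac12\eta_nr_n^2&\text{if }n>i.\end{cases} \tag{3.7}$$

Let $n\ge i$. The points $z^j$ and $x^{j+1}$ with $j<i$ have $Y=0$. They also have $\delta\ge0$, by (3.3) and the definition of a corner. The points $z^j$ with $j>n$ have $Y=s_je_j$ and $\delta\ge t_j\ge0$. By (3.7), $Q_n$ is positive at all these points. In particular $p^n\neq0$, and so $Q_n(x^{n+1})=\|p^n\|^2>0$. Since $Q_n$ is affine, (3.3) now gives $Q_n(x^{j+1})>0$ for every $j>n$. This proves (a).

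To prove (b), it suffices to show that $Q_n(0)>2k\|p^n\|$. We have $\delta(0)\ge R/3$. For $n=i$, we get $Q_i(0)\ge\frac23\theta_iR^2$ and $\|p^i\|\le2\theta_iR$, which is enough because $R>6k$. For $n>i$, we have $\|p^n\|\le\pi_n+s_n+r_{n+1}\le5r_n$. By (3.7), (3.5) and (3.4),

$$Q_n(0)\ge\frac12\eta_nr_n\max\{R,r_n\}\ge\frac{\kappa_0}{2^{c+1}}\,\eta_nr_nR\Big(1+\frac nN\Big)^c\ge\frac{\kappa_0\epsilon\,C_0}{2^{c+1}}\,k\,r_n .$$

Thus (b) holds once $C_0>10\cdot2^{c+1}/(\kappa_0\epsilon)$.

**Step 4: the next corner.** For $n>i$ we have $v^n=-\omega_nr_nu+V^n$, where

$$V^n=X^n-X^{n-1}=\frac{s_ne_n-X^{n-1}}{1+\theta_n},\qquad\frac{r_n}2\le\|V^n\|\le2r_n .$$

Since $r_n\ge r_{n-1}$, we have $\langle V^n,X^n\rangle\ge\frac12\|V^n\|^2$. For $y\in\{0,z^1,\dots,z^{n-1}\}$, we have $\langle V^n,Y\rangle\le0$, and $\|x^n-y\|=O(r_n)$ uniformly in $y$ as $n\to\infty$. As $\omega_n\to0$, it follows that

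$$\langle v^n,x^n-y\rangle\ge\big(\tfrac12-o(1)\big)\|v^n\|^2 .$$

Hence every large $n$ is a corner. By (3.5), the ratio $\|v^n\|/\Pi_n$ is bounded away from zero, so $\limsup\|v^n\|/N_n=\infty$. We choose a corner $n_{k+1}>i$ that satisfies (3.4) with $k+1$ in place of $k$, and keep the points up to $x^{n_{k+1}}$. This completes the induction.

Lemma 3.2 now provides the function $f$. For $n_k\le n<n_{k+1}$,

$$\|x^n\|\ge\max\{r_n,\langle u,x^n\rangle\}\ge\max\Big\{r_n,\frac R3-\frac{r_n}{25}\Big\}\ge\frac R4\ge k .$$

So $\|x^n\|\to\infty$, and $f(x^n)\ge\frac12\|x^n\|^2\to\infty$. ∎

Fix $\sigma$ and $\rho$. We call a sequence $(\theta_n)\subset[0,1]$ *admissible* if Algorithm 2.1 converges weakly to a solution for every real Hilbert space, every problem (1.1) satisfying the assumptions of Section 1, and every starting point.

**Corollary 3.3.** *Let $(\theta_n)\subset[0,1]$.*

(1) *For $c\ge0$, the sequence $\theta_n=\min\{1,c/n\}$ is admissible if and only if $c\le\varphi$.*

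(2) *Suppose that $\theta_n\ge\varphi/n$ for large $n$. Then $(\theta_n)$ is admissible if and only if $\sum(\theta_n-\varphi/n)_+<\infty$ and $\sup_nn\theta_n<\infty$.*

(3) *Suppose that $\theta_n=c/n+\varepsilon_n$ for large $n$, where $c\ge1$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $(\theta_n)$ is admissible if and only if $\sup_nn^{c(c-1)}\theta_n<\infty$.*

*Proof.* Let $c>1$ and $\theta_n=c/n+\varepsilon_n$ with $\varepsilon_n\ge0$ for large $n$. Then $1+2\theta_n\ge(1+2c/n)(1+\varepsilon_n)$ for large $n$. Hence $\Pi_n/n^c$ is bounded away from zero, and it tends to infinity if $\sum\varepsilon_n=\infty$. Since

$$\theta_n(\Pi_n/n)^c=n^{c(c-1)}\theta_n\,(\Pi_n/n^c)^c,$$

Theorem 3.1 gives necessity in (2), and in (3) for $c>1$. For $c=1$ the condition in (3) always holds.

Sufficiency in (2) and (3) follows from Theorem 2.2, because the condition in (3) forces $c(c-1)\le1$, that is, $c\le\varphi$. Assertion (1) follows from Theorem 2.2 applied with the constant $\varphi$ when $c\le\varphi$, and from (3) when $c>\varphi$. ∎

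**Remark 3.4.** By Theorem 2.2, the single condition $\sum(\theta_n-1/n)_+<\infty$ implies admissibility. The numerator $1$ cannot be replaced by any $c>1$. To see this, apply Corollary 3.3(3) with $\varepsilon_n=k^{-2}$ for $n=2^k$ and $\varepsilon_n=0$ otherwise.

## 4. Conclusion

We have located the boundary for vanishing inertia in the proximal gradient method with Armijo backtracking, for convex problems in Hilbert spaces whose smooth part has a continuous gradient. The inertia need not be summable. The rate $c/n$ is admissible exactly when $c\le(1+\sqrt5)/2$, and it remains admissible under all summable perturbations exactly when $c\le1$.

The sharpness statements concern the test (1.3) and a search that restarts from $\sigma$. The counterexamples are infinite-dimensional, and their gradients are Lipschitz continuous on bounded sets. We do not claim that these thresholds are sharp in a fixed finite dimension, for a globally Lipschitz gradient, or for the nonincreasing stepsizes of Algorithm 1.2.
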